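# On the Exact Cost of Truncated Backpropagation for Masked Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masked diffusion models can pass a hidden state between denoising steps and train it by backpropagation through time (BPTT), truncated to windows of $W$ out of $J$ steps. Under a Polyak–Łojasiewicz condition, Madeira et al. (2026) bound the excess KL divergence at fixed points of this procedure by $O((J/W-1)^2)$, which certifies optimality only when nothing is truncated. We determine the exact worst case, assuming that their gradient bound holds for every label, as it does whenever the data have full support. For an explicit ratio $\rho=O(J/W-1)$, we show that *i)* when $\rho<1$, truncation multiplies the best achievable KL by at most $1/(1-\rho)$, with no additive term; *ii)* a realizable distribution is recovered exactly when $\rho\le1$, and recovery can fail whenever $\rho>1$; and *iii)* the error caused by revealing tokens in parallel does not enter the truncation bias. Matching examples show that our bound is tight at every level of misspecification and that the condition on labels cannot be dropped. Under a stronger curvature condition, we extend the analysis to stochastic training with cached carries and a changing reveal order, and obtain $O(1/N)$ convergence at a fixed window.

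## 1 Introduction

Masked diffusion models (MDMs) produce text by revealing a few positions at a time. Recent work trains them along the trajectories of their own unmasking policy (Kim et al., 2026), gives them a hidden state, or *carry*, that persists across steps (Jo et al., 2026), and optimizes that state by truncated BPTT (Rozonoyer et al., 2026). PUMBA (Madeira et al., 2026) combines these ingredients and comes with a guarantee: where the truncated gradient vanishes, the sampler is within $O((J/W-1)^2)$ of the best achievable KL divergence. This leaves two questions. First, the bound is positive for all $W<J$, even when the model can represent the data, so it is unclear whether short windows impose an error floor. Second, it concerns fixed points, and does not say what training reaches.

We answer the first question by computing the worst case exactly (Section 3). The terms that truncation discards are linear in the score of the denoiser, so they average to zero under its own predictions. They bias the gradient only to the extent that those predictions are wrong. This turns the additive guarantee into a multiplicative one and gives a sharp threshold for exact recovery. When curvature grows in proportion to the number of steps, a window independent of $J$ meets the threshold.

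We then apply the same estimate to the training iterates (Section 4). The analysis allows an update after every window, carries computed with outdated parameters, and a reveal order that changes during training.

## 2 Background

**Notation.** We write $p^\star$ for the data distribution, $p_\theta$ for the law of the sampler, and $\varepsilon^\star=\inf_\theta \mathrm{KL}(p^\star\Vert p_\theta)$. The window $W$ divides the number of steps $J$.

**Training with a carry.** At step $j$, the denoiser maps a partially masked sequence and a carry $h_j$ to token distributions and a new carry $h_{j+1}$. A policy selects positions, for example the $u$ most confident ones, and training writes the true tokens there. The *revealed loss* is the cross-entropy on the selected positions. The *dense loss* is a weighted cross-entropy on all masked positions. Detaching the carry every $W$ steps gives the expected truncated gradient $g_W$.

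**The existing guarantee.** Suppose that the carry contracts by a factor $\gamma<1$, that its derivative in $\theta$ is bounded by $C_h$, and that the derivative of each loss in the carry is bounded by $C_L$. Let $B=C_LC_h/(1-\gamma)^2$. Madeira et al. (2026, Theorem 1) consider the revealed loss at a point $\theta_W$ without selection ties, where $g_W(\theta_W)=0$ and the Polyak–Łojasiewicz (PL) inequality (Karimi et al., 2016) holds with constant $\mu$. They prove

$$
\mathrm{KL}(p^\star\Vert p_{\theta_W})-\varepsilon^\star\le \frac{B^2}{2\mu}\Bigl(\frac JW-1\Bigr)^2. \tag{2.1}
$$

## 3 Determining the Cost of a Finite Window

### 3.1 Truncation Bias via Prediction Error

Let $a_j$ bound the part of the gradient that is discarded at step $j$. The proof of (2.1) bounds the bias by $A=\sum_j a_j$. We show that it is also at most $\sqrt{2VR}$, where $V=\sum_j a_j^2$ and $R$ is the total KL error of the token predictions. The relevant ratio is

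$$
\rho=\frac V\mu\le\frac{B^2}{\mu}\Bigl(\frac JW-1\Bigr).
$$

**Proposition 1 (Informal).** *Assume the hypotheses of (2.1), with $C_L$ valid for every label.*

*(i) The worst-case excess KL equals an explicit function $\Phi(\varepsilon^\star)$, which never exceeds the bound in (2.1).*

*(ii) If $\rho<1$, then*
$$
\mathrm{KL}(p^\star\Vert p_{\theta_W})\le\frac{\varepsilon^\star}{1-\rho},
$$
*and no smaller factor is valid in general.*

*(iii) If $\varepsilon^\star=0$ and $\rho\le 1$, then $p_{\theta_W}=p^\star$. Whenever $\rho>1$, some realizable model with a strongly convex loss has a suboptimal attracting fixed point.*

Formal statements and proofs are in Appendices A and B. The upper bound there also covers the dense loss, which PUMBA uses in practice. For the revealed loss, it shows that truncation amplifies only the part of $\varepsilon^\star$ in excess of the factorization error of parallel decoding.

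**The condition on labels.** Madeira et al. require the bound $C_L$ for labels that occur in the data. The two requirements coincide when $p^\star$ has full support, and hence whenever $p^\star$ belongs to the model family. A Lipschitz bound on the logits also gives a constant valid for all labels. If labels outside the support are left uncontrolled, we show that the worst case is exactly $A^2/(2\mu)$ for every $\varepsilon^\star>0$. Both versions of the problem are therefore settled.

### 3.2 Placing the Window Boundaries

Our results hold for any placement of the cuts, deterministic or random. Table 1 compares three choices when $\mu=\mu_0J$. This scaling is natural for a sum of $J$ losses, and Appendix C verifies it in a simple model.

**Table 1.** Windows that give $\rho<1$, and hence exact recovery when $\varepsilon^\star=0$.

| Scheme | Upper bound on $V$ | Sufficient window |
|---|---|---|
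| Consecutive windows (PUMBA) | $B^2(J/W-1)$ | $W\ge B^2/\mu_0$ |
| Uniformly shifted windows | $B^2J/W^2$ | $W>B/\sqrt{\mu_0}$ |
| Backward pass extended by one window | $B^2\gamma^{2W}(J/W-1)$ | $W\ge\gamma^{2W}B^2/\mu_0$ |

None of these conditions involves $J$ or a target accuracy. In comparison, (2.1) certifies excess $\delta$ only for $W\ge J/(1+\sqrt{2\mu\delta}/B)$, which tends to $J$ as $\delta\to0$. Shifting the windows at random requires no additional denoiser passes, yet reduces the order of the sufficient window from $1/\mu_0$ to $1/\sqrt{\mu_0}$.

## 4 From Fixed Points to Training Runs

**Convergence at a fixed window.** The loss can jump when the policy changes its selection, so it is a poor measure of progress. We track the distance to a reference parameter instead. Under strong convexity toward that parameter, projected stochastic training on $N$ samples approaches any factor above $1/(1-\rho)$ at rate $O(1/N)$ (Theorem 3). For a well-specified model the last iterate converges. The guarantee then transfers to other decoding rules along which the model is well specified, including rules with a smaller $u$ (Corollary 2).

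**What a longer window still provides.** Once a well-specified model has no error floor, the remaining cost of truncation is statistical. Proposition 4 shows that it inflates the asymptotic KL error of maximum likelihood by at most the same factor $1/(1-\rho)$.

## 5 Related Work

**Truncated backpropagation.** Overlapping backward passes go back to Williams and Peng (1990). Miller and Hardt (2019) and Aicher et al. (2019) prove geometric decay of the truncation error. Schiller et al. (2026) and Schiller and Müller (2026) study burn-in and two-sided truncation. Massé and Ollivier (2020) prove local convergence with growing windows. Random truncation lengths are used by Merity et al. (2018), and by Tallec and Ollivier (2017), who remove the bias by reweighting. We study the unweighted gradient at a fixed window.

**Biased gradients and estimating equations.** Ajalloeian and Stich (2020) analyze PL objectives under an assumed relative bound on the bias. That an incomplete gradient can vanish at the true parameter is classical, both in pseudo-linear regression (Ljung, 1977) and in the theory of martingale estimating functions (Godambe, 1985). We quantify this effect away from the true parameter and under misspecification.

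**Parallel decoding.** The division of the sampler's KL into factorization and prediction errors is known (Ben-Hamu et al., 2025; Bansal et al., 2026). We show that only the second biases the gradient. Appendix D gives a closer comparison with earlier work.

## 6 Conclusion

We determined the worst-case cost of truncating BPTT in an MDM with a contractive carry. For $\rho<1$ the cost is a constant factor in KL, and for $\rho>1$ even a realizable, strongly convex problem can have a suboptimal attracting fixed point.

**Limitations and Future Work.** We assume curvature and do not establish it for transformers. Our theorem on iterates needs more than the PL inequality and covers the revealed loss only. With the dense loss, an update made during a trajectory depends on tokens that are still masked and can influence which positions are selected next. We do not resolve that case.

## A Theory for the fixed points

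**Setting.** Let $\mathcal V$ be the finite set of non-mask tokens, $\Omega$ the finite set of response positions, and $X\sim p^\star$ a response in $\mathcal V^\Omega$. A *reveal rule* $\pi$ partitions $\Omega$ into sets $S_0,\dots,S_{J-1}$. Each $S_j$ is a deterministic function of the history $\mathcal F_j$, which records the positions and tokens revealed before step $j$. Shorter trajectories are padded with empty steps of zero loss.

For $\theta\in\mathbb R^d$, the denoiser starts from $h_0=0$. It maps the current masked sequence and $h_j$ to distributions $f_j^i$ on $\mathcal V$ and to $h_{j+1}$. Drawing the tokens of $S_j$ independently from the $f_j^i$ defines a law $p_\theta^\pi$. The unmasking policy induces a rule $\pi_\theta$, and $p_\theta=p_\theta^{\pi_\theta}$.

**Assumption 1 (Denoiser).** Every $f_j^i$ is positive on $\mathcal V$. For each input sequence, the outputs of the denoiser are real-analytic in $(\theta,h)$.

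The loss of step $j$ on a label $y$ is
$$
\ell_j(y)=-w_j\sum_{i\in T_j}\log f_j^i(y^i).
$$
The set $T_j\supseteq S_j$ of masked positions and the weight $w_j\ge1$ are functions of $\mathcal F_j$. The revealed loss has $T_j=S_j$ and $w_j=1$. The dense loss uses all masked positions, weighted by the inverse masking ratio.

Let $q_j^i$ be the law of $X^i$ given $\mathcal F_j$. With expectations over teacher-forced trajectories, define
$$
H^\pi=\mathbb E\sum_jw_j\sum_{i\in T_j}H(q_j^i),\qquad
R^\pi(\theta)=\mathbb E\sum_jw_j\sum_{i\in T_j}\mathrm{KL}(q_j^i\Vert f_j^i),
$$
$$
\mathrm{TC}^\pi=\mathbb E\sum_j\mathrm{KL}\Bigl(\mathrm{Law}(X^{S_j}\mid\mathcal F_j)\,\Big\Vert\,\bigotimes_{i\in S_j}q_j^i\Bigr).
$$
These are the Bayes loss, the prediction error and the factorization error. We set $\mathcal L^\pi(\theta)=\mathbb E\sum_j\ell_j(X)$ and $\mathcal L(\theta)=\mathcal L^{\pi_\theta}(\theta)$.

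**Regular parameters.** We call $\theta$ *regular* if, for every response in the support of $p^\star$, the selected sets are constant near $\theta$. This includes the tie-free parameters of Madeira et al. (2026). At such a point $\nabla\mathcal L=\nabla\mathcal L^\pi$, with $\pi=\pi_\theta$ held fixed.

**Proposition 2 (Error decomposition).** *We have $\mathcal L^\pi=H^\pi+R^\pi$ and $\mathrm{KL}(p^\star\Vert p_\theta^\pi)\le\mathrm{TC}^\pi+R^\pi(\theta)$. For the revealed loss, equality holds and $H^\pi=H(p^\star)+\mathrm{TC}^\pi$.*

*Proof.* Conditioning $\ell_j(X)$ on $\mathcal F_j$ gives the first identity. A response determines its sequence of sets, so
$$
p^\star(x)=\prod_jp^\star(x^{S_j}\mid\mathcal F_j),\qquad p_\theta^\pi(x)=\prod_j\prod_{i\in S_j}f_j^i(x^i).
$$
Inserting $\prod_{i\in S_j}q_j^i(x^i)$ into each factor of the likelihood ratio gives
$$
\mathrm{KL}(p^\star\Vert p_\theta^\pi)=\mathrm{TC}^\pi+\mathbb E\sum_j\sum_{i\in S_j}\mathrm{KL}(q_j^i\Vert f_j^i).
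$$
The last term is at most $R^\pi$, with equality for the revealed loss. In that case $\mathcal L^\pi=H(p^\star)+\mathrm{KL}(p^\star\Vert p_\theta^\pi)$, which identifies $H^\pi$. ∎

**Assumption 2 (Contractive carry at $(\theta,\pi)$).** There are $\gamma\in[0,1)$ and $C_h,C_L>0$ such that, at every history of positive probability,
$$
\Bigl\Vert\frac{\partial h_{j+1}}{\partial h_j}\Bigr\Vert\le\gamma,\qquad
\Bigl\Vert\frac{\partial h_{j+1}}{\partial\theta}\Bigr\Vert\le C_h,\qquad
\Vert\nabla_{h_j}\ell_j(y)\Vert\le C_L\quad\text{for all }y\in\mathcal V^{T_j}.
$$

The *support-only version* asks for the last bound only at labels of positive conditional probability. Madeira et al. assume that version at $(\theta,\pi_\theta)$ for all $\theta$. Since the positions in $T_j$ are masked, the versions agree when $p^\star$ has full support. If the logits on $T_j$ are $c$-Lipschitz in the carry, then $\Vert\nabla_{h_j}\ell_j(y)\Vert\le cw_j\sqrt{2|T_j|}$ for every label, whatever the support.

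**Cuts.** A truncation scheme assigns to each step a cut $b_j\in\{0,\dots,j\}$, and differentiates $\ell_j$ with $h_{b_j}$ held constant. The cuts may be random, independently of $X$. Let $g_W^\pi(\theta)$ be the expected sum of these gradients, and $g_W(\theta)=g_W^{\pi_\theta}(\theta)$. With the convention $0^0=1$, set
$$
a_j=\frac{C_LC_h}{1-\gamma}\,\mathbb E\bigl[\gamma^{j-b_j}-\gamma^j\bigr],\qquad A=\sum_ja_j,\qquad V=\sum_ja_j^2 .
$$

PUMBA uses $b_j=W\lfloor j/W\rfloor$. Then $a_j=0$ in the first window, and $a_j\le B(1-\gamma)\gamma^p$ at position $p$ of a later window. At $p=0$ we also have $a_j\ge C_LC_h$. Summing gives
$$
A\le B(J/W-1),\qquad C_L^2C_h^2(J/W-1)\le V\le B^2(J/W-1). \tag{A.1}
$$
Extending the backward pass by one window multiplies the upper bound on each $a_j$ by $\gamma^W$. With a uniform shift, $p$ is uniform on $\{0,\dots,W-1\}$, so $a_j\le B/W$. This proves the entries of Table 1.

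For $\mu>0$, let $\rho=V/\mu$ and $\Lambda(\lambda)=\sum_j\log\cosh(\lambda a_j)$. For $r,\varepsilon\ge0$, define
$$
\Psi(r)=\inf_{\lambda>0}\frac{r+\Lambda(\lambda)}{\lambda},\qquad
\Phi(\varepsilon)=\sup\bigl\{\Delta\ge0:\ 2\mu\Delta\le\Psi(\varepsilon+\Delta)^2\bigr\}. \tag{A.2}
$$
Both functions are nondecreasing.

**Proposition 3 (Truncation bias).** *Under Assumptions 1 and 2,*
$$
\Vert\nabla R^\pi(\theta)-g_W^\pi(\theta)\Vert\le\Psi\bigl(R^\pi(\theta)\bigr).
$$
*Under the support-only version, the left side is at most $A$.*

*Proof.* By the chain rule, the difference equals $\mathbb E\sum_j\xi_j(X)$, where
$$
\xi_j(y)=D_j^\top\nabla_{h_j}\ell_j(y),\qquad
D_j=\mathbb E_{b_j}\Bigl[\frac{\partial h_j}{\partial h_{b_j}}\frac{\mathrm dh_{b_j}}{\mathrm d\theta}\Bigr].
$$
The two factors in $D_j$ have norms at most $\gamma^{j-b_j}$ and $C_h(1-\gamma^{b_j})/(1-\gamma)$. Hence $\Vert\xi_j(y)\Vert\le a_j$ for each label covered by the assumption. This proves the second claim.

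For the first, we use the transportation argument (Boucheron et al., 2013, Chapter 4). Fix a unit vector $v$ and a history $\mathcal F_j$, and put
$$
\varphi(y)=\langle v,\xi_j(y)\rangle,\qquad P=\bigotimes_{i\in T_j}q_j^i,\qquad Q=\bigotimes_{i\in T_j}f_j^i .
$$
The history determines $D_j$, so $\varphi$ is a sum of functions of single tokens. Therefore $\mathbb E[\varphi(X)\mid\mathcal F_j]=\mathbb E_P\varphi$, however the tokens in $T_j$ depend on each other.

Differentiating $\sum_{z\in\mathcal V} f_j^i(z)=1$ in $h_j$ gives $\mathbb E_Q\varphi=0$. Since $|\varphi|\le a_j$, convexity of the exponential gives $\mathbb E_Qe^{\lambda\varphi}\le\cosh(\lambda a_j)$. The Gibbs variational inequality now yields
$$
\lambda\,\mathbb E_P\varphi\le\mathrm{KL}(P\Vert Q)+\log\mathbb E_Qe^{\lambda\varphi}
\le\sum_{i\in T_j}\mathrm{KL}(q_j^i\Vert f_j^i)+\log\cosh(\lambda a_j).
$$
Average over histories, sum over $j$, and use $w_j\ge1$ to get
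$$
\lambda\langle v,\nabla R^\pi-g_W^\pi\rangle\le R^\pi+\Lambda(\lambda).
$$
Optimizing over $v$ and $\lambda$ finishes the proof. ∎

Let $\kappa(m)$ be the KL divergence from a random sign of mean $m$ to a uniform sign. We use the standard identity $\kappa(m)=\sup_x(xm-\log\cosh x)$, with the supremum attained at $\tanh x=m$.

**Lemma 1 (Properties of the bound).**

*(i) $\Psi(r)\le\min\{A,\sqrt{2Vr}\}$, and $\Psi(r)<\sqrt{2Vr}$ when $Vr>0$.*

*(ii) If $0<s<\Psi(r)$, there are $m_j\in[0,1)$ with $\sum_ja_jm_j=s$ and $\sum_j\kappa(m_j)<r$.*

*(iii) If $0<\Delta<\Phi(\varepsilon)$, then $2\mu\Delta<\Psi(\varepsilon+\Delta)^2$.*

*(iv) $\Phi(\varepsilon)\le A^2/(2\mu)$, and $\Phi(0)=0$ if and only if $\rho\le1$. If $\rho<1$, then*
$$
\Phi(\varepsilon)\le\frac{\rho\,\varepsilon}{1-\rho},\qquad \lim_{\varepsilon\downarrow0}\frac{\Phi(\varepsilon)}{\varepsilon}=\frac{\rho}{1-\rho}.
$$

*Proof.* If $V=0$, both functions vanish. Assume $V>0$.

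(i) The ratio in (A.2) tends to $A$ as $\lambda\to\infty$. Also $\Lambda(\lambda)<\lambda^2V/2$. Take $\lambda=\sqrt{2r/V}$ if $r>0$, and let $\lambda\to0$ if $r=0$.

(ii) Since $s<A$, some $\lambda>0$ satisfies $\sum_ja_j\tanh(\lambda a_j)=s$. Put $m_j=\tanh(\lambda a_j)$. Then
$$
\sum_j\kappa(m_j)=\lambda s-\Lambda(\lambda)<\lambda\Psi(r)-\Lambda(\lambda)\le r .
$$

(iii) We first show that $\Psi(tr)>\sqrt t\,\Psi(r)$ for $r>0$ and $0<t<1$. This is clear if $\Psi(tr)=A$. Otherwise the infimum defining $\Psi(tr)$ is attained, at a point we write as $\sqrt t\lambda$. The function
$$
x^{-2}\log\cosh x=\int_0^1x^{-1}\tanh(sx)\,\mathrm ds
$$
is strictly decreasing for $x>0$, so $\Lambda(\sqrt t\lambda)>t\Lambda(\lambda)$. Hence $\Psi(tr)>\sqrt t\,(r+\Lambda(\lambda))/\lambda\ge\sqrt t\,\Psi(r)$.

Now choose $\Delta'>\Delta$ in the set defining $\Phi(\varepsilon)$, and let $t=\Delta/\Delta'$. Since $\varepsilon+\Delta\ge t(\varepsilon+\Delta')$, we get $\Psi(\varepsilon+\Delta)^2>t\,\Psi(\varepsilon+\Delta')^2\ge2\mu\Delta$.

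(iv) By (i), every $\Delta$ in that set satisfies $2\mu\Delta\le A^2$ and $\Delta\le\rho(\varepsilon+\Delta)$, the latter strictly if $\Delta>0$. This gives both upper bounds, and $\Phi(0)=0$ for $\rho\le1$.

Conversely, for small $t>0$ let $r(t)=\sum_j\kappa(ta_j)=\tfrac12t^2V(1+o(1))$. The identity for $\kappa$ gives $r(t)+\Lambda(\lambda)\ge\lambda tV$, so $\Psi(r(t))\ge tV$. Since $r(t)$ increases continuously from zero, this and (i) show that $\Psi(r)^2/r\to2V$ as $r\downarrow0$.

If $\rho>1$, all small $\Delta$ therefore belong to the set defining $\Phi(0)$. If $\rho<1$ and $0<c<\rho/(1-\rho)$, then $c<\rho(1+c)$, so $\Delta=c\varepsilon$ belongs to the set defining $\Phi(\varepsilon)$ for all small $\varepsilon$. ∎

**Theorem 1 (Cost of a finite window).** *Let $\theta_W$ be a regular point with $g_W(\theta_W)=0$, and let $\pi=\pi_{\theta_W}$. Suppose that Assumption 1 holds, that Assumption 2 holds at $(\theta_W,\pi)$, and that*
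$$
\Vert\nabla\mathcal L(\theta_W)\Vert^2\ge2\mu\bigl(\mathcal L(\theta_W)-\inf\mathcal L\bigr).
$$
*Put $\varepsilon=\max\{0,\inf\mathcal L-H^\pi\}$. Then*
$$
\mathcal L(\theta_W)-\inf\mathcal L\le\Phi(\varepsilon),\qquad
\mathrm{KL}(p^\star\Vert p_{\theta_W})\le\mathrm{TC}^\pi+\varepsilon+\Phi(\varepsilon).
$$
*For the revealed loss, $\varepsilon=\max\{0,\varepsilon^\star-\mathrm{TC}^\pi\}$ and*
$$
\mathrm{KL}(p^\star\Vert p_{\theta_W})-\varepsilon^\star\le\Phi(\varepsilon)\le\Phi(\varepsilon^\star). \tag{A.3}
$$
*Under the support-only version of Assumption 2, the excess loss is at most $A^2/(2\mu)$.*

*Proof.* Let $\Delta=\mathcal L(\theta_W)-\inf\mathcal L$. Proposition 2 gives $R^\pi(\theta_W)\le\varepsilon+\Delta$. By the PL inequality, stationarity and Proposition 3,
$$
2\mu\Delta\le\Vert\nabla R^\pi(\theta_W)-g_W^\pi(\theta_W)\Vert^2\le\Psi(\varepsilon+\Delta)^2 .
$$
Hence $\Delta\le\Phi(\varepsilon)$. The statements about KL follow from Proposition 2. In the support-only case, the right side of the display is replaced by $A^2$. ∎

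By Lemma 1(iv) and (A.1), the theorem implies (2.1). It also gives the upper bounds in Proposition 1. Exact optimality needs only $\varepsilon=0$ and $\rho\le1$, which can hold with $\varepsilon^\star>0$. For example, $\varepsilon=0$ if the reveal rule is fixed and the model can fit the token marginals along it.

**Corollary 1 (Beating an autoregressive model).** *Under the hypotheses of Theorem 1 with the revealed loss, let another model have KL error $\delta>\varepsilon^\star$. If $\rho<1-\varepsilon^\star/\delta$, then $\mathrm{KL}(p^\star\Vert p_{\theta_W})<\delta$.*

*Proof.* By (A.3) and Lemma 1(iv), the KL is at most $\varepsilon^\star/(1-\rho)<\delta$. ∎

**Scope of the bound.** The constants are needed only at $\theta_W$. Contraction serves only to prove $\Vert\xi_j(y)\Vert\le a_j$, and any other bound on the discarded terms can replace it. As in (2.1), the sampler in Theorem 1 decodes with the training rule.

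## B Matching lower bounds

**Theorem 2 (Tightness).** *Fix $J$, a truncation scheme, $\gamma\in[0,1)$, positive constants $C_h,C_L,\mu$, and $\varepsilon\ge0$. In each case below there is a model with four tokens, a scalar parameter, a scalar carry, the top-1 policy and the revealed loss, such that Assumption 1 holds, every parameter is tie-free, and*
$$
\mathrm{KL}(p^\star\Vert p_\theta)=\varepsilon+\tfrac\mu2\theta^2\qquad\text{for all }\theta\in\mathbb R .
$$
*Moreover, $g_W$ has a zero $\theta_W$ with $g_W'(\theta_W)=\mu$ and excess KL equal to $\Delta$.*

*(i) $\Delta$ is any number in $(0,\Phi(\varepsilon))$. Here $p^\star$ has full support and Assumption 2 holds for all $\theta$.*

*(ii) $\varepsilon>0$ and $\Delta=A^2/(2\mu)$. Here the support-only version holds for all $\theta$.*

In these models $\varepsilon^\star=\varepsilon$, the PL inequality holds globally, and $\theta_W$ is locally attracting for the flow $\dot\theta=-g_W(\theta)$. Together with Theorem 1 and Lemma 1, this proves Proposition 1.

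*Proof.* **Common construction.** Let $\Omega=\{0,\dots,J-1\}$. A token consists of a sign in $\{\pm1\}$ and a color in $\{0,1\}$. Under $p^\star$, all signs and colors are independent, and each color is $\mathrm{Ber}(3/4)$.

The denoiser predicts the uniform distribution everywhere except at the first masked position $j$, where it predicts sign and color independently. For $j<J-1$ it predicts the true color law, so its confidence is at least $3/8>1/4$. The policy thus proceeds from left to right without ties.

The last color will adjust the total loss. The map
$$
c\mapsto\operatorname{sign}(c-\tfrac34)\sqrt{\mathrm{KL}(\mathrm{Ber}(\tfrac34)\Vert\mathrm{Ber}(c))}
$$
is an analytic bijection from $(0,1)$ to $\mathbb R$ with positive derivative. Indeed, the divergence is strictly convex, has a nondegenerate zero at $3/4$, and diverges at both endpoints. For any analytic $\sigma:\mathbb R\to\mathbb R$, we can therefore give the last color an analytic prediction with error $\sigma(\theta)^2$. This prediction ignores the carry and contributes no truncation bias.

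The carry follows $h_{j+1}=\gamma h_j+C_h\theta$. Along every trajectory it equals $\bar h_j(\theta)=C_h\theta(1-\gamma^j)/(1-\gamma)$. The first two bounds of Assumption 2 hold, and $D_j=a_j/C_L$ exactly.

**(i) The signs.** Put $\theta_W=\sqrt{2\Delta/\mu}$. Lemma 1(iii) gives $\mu\theta_W<\Psi(\varepsilon+\Delta)$. By Lemma 1(ii), there are $m_j\in[0,1)$ with
$$
\sum_ja_jm_j=\mu\theta_W,\qquad 0<\kappa_0:=\sum_j\kappa(m_j)<\varepsilon+\Delta .
$$
Give the sign at position $j$ mean $m_j$ under $p^\star$. For an integer $k\ge2$, define
$$
t=\theta^2/\theta_W^2,\qquad\chi(\theta)=(te^{1-t})^k\in[0,1],\qquad\nu_j(\theta)=(1-\chi(\theta))\,m_j .
$$
The denoiser gives the sign $y$ probability $e^{yz_j}/(2\cosh z_j)$, where
$$
z_j(\theta,h)=\operatorname{artanh}\nu_j(\theta)-\frac{C_L\,(h-\bar h_j(\theta))}{1+\nu_j(\theta)} .
$$
This is analytic. Along a trajectory the predicted mean is $\nu_j\in[0,1)$, and
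$$
\partial_h\ell_j(y)=C_L\,\frac{y-\nu_j}{1+\nu_j}\in[-C_L,C_L]\qquad(y=\pm1). \tag{B.1}
$$
Assumption 2 therefore holds for all $\theta$.

**The total loss.** Each predicted sign law is a mixture of the true law and the uniform law, with weight $\chi$ on the latter. By convexity of KL, the total error on the signs satisfies $R_{\rm s}(\theta)\le\kappa_0\chi(\theta)$. The desired total error is
$$
F(\theta)=\varepsilon+\Delta t\ge(\varepsilon+\Delta)\min\{t,1\}.
$$
Let $t_0=\kappa_0/(\varepsilon+\Delta)\in(0,1)$, and choose $k$ so large that $e\,(t_0e^{1-t_0})^{k-1}\le1$. For $t>t_0$ we have $R_{\rm s}\le\kappa_0<F$. For $0<t\le t_0$ we have $\chi\le et\,(t_0e^{1-t_0})^{k-1}\le t$, so $R_{\rm s}\le\kappa_0t<F$. Thus $F-R_{\rm s}>0$ for $\theta\ne0$.

If $\varepsilon>0$, the difference is also positive at zero, and we take $\sigma=\sqrt{F-R_{\rm s}}$. If $\varepsilon=0$, then $R_{\rm s}=O(\theta^4)$, so $(F-R_{\rm s})/\theta^2$ extends to a positive analytic function. We then take $\sigma=\theta\sqrt{(F-R_{\rm s})/\theta^2}$. In both cases $\sigma$ is analytic and the total KL is $R_{\rm s}+\sigma^2=F$.

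**The fixed point.** By (B.1),
$$
g_W(\theta)=F'(\theta)-\sum_jD_j\,\mathbb E\,\partial_h\ell_j(X)
=\mu\theta-\sum_j\frac{a_jm_j\,\chi(\theta)}{1+(1-\chi(\theta))m_j}.
$$
At $\theta_W$ we have $\chi=1$ and $\chi'=0$. Hence $g_W(\theta_W)=0$ and $g_W'(\theta_W)=\mu$, while $F(\theta_W)=\varepsilon+\Delta$.

**(ii)** Let every sign equal $+1$ under $p^\star$, and put $\delta=\varepsilon/J$. The denoiser gives the sign $+1$ probability
$$
\exp\bigl(-\delta\,e^{C_L(h-\bar h_j(\theta))/\delta}\bigr)\in(0,1).
$$
Along each data trajectory, the sign loss is $\delta$ per step and its derivative in $h$ is $C_L$. With $\sigma(\theta)=\theta\sqrt{\mu/2}$, the total KL is $\varepsilon+\mu\theta^2/2$ and $g_W(\theta)=\mu\theta-A$. The zero $\theta_W=A/\mu$ has the stated properties. ∎

## C Theory for the training iterates

**Setting.** We use the revealed loss and $K=J/W$ consecutive windows, with $J$ steps in every trajectory. Let $\Theta\subset\mathbb R^d$ be compact and convex, and let $\theta_1\in\Theta$. Round $n$ draws a fresh response and starts from $\theta^0=\theta_n$ and a zero carry. For $k=0,\dots,K-1$, it proceeds as follows.

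1. Run $W$ teacher-forced steps with parameter $\theta^k$ from the cached carry, selecting positions from the current predictions.
2. Compute the gradient $\Gamma_k$ of the summed loss of these steps, with the incoming carry held constant.
3. Set $\theta^{k+1}=\mathrm{Proj}_\Theta(\theta^k-\eta_n\Gamma_k)$ and cache the outgoing carry.

Finally, set $\theta_{n+1}=\theta^K$. This is Algorithm 1 of Madeira et al. (2026) with the revealed loss and projected gradient updates. Its factor $1/W$ is absorbed into $\eta_n$.

Each update uses only tokens that have already been revealed. Given $\theta_n$, induction on the steps shows that the current parameter, carry and selected set are functions of the history. Round $n$ therefore follows a reveal rule $\pi_n$ that is fixed before its response is drawn. Let $\Pi$ be the finite set of rules that can arise.

**Assumption 3 (Curvature toward a reference).** There is a $\theta^\circ\in\Theta$ such that, for all $\theta\in\Theta$ and $\pi\in\Pi$,
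$$
R^\pi(\theta^\circ)\ge R^\pi(\theta)+\langle\nabla R^\pi(\theta),\theta^\circ-\theta\rangle+\tfrac\mu2\Vert\theta-\theta^\circ\Vert^2 .
$$
We write $\varepsilon^\circ=\max_{\pi\in\Pi}R^\pi(\theta^\circ)$.

**Theorem 3 (Convergence at a fixed window).** *Let Assumptions 1 and 3 hold, let Assumption 2 hold on $\Theta\times\Pi$, and suppose $\rho<\rho'<1$. Put $\alpha=\mu(1-\rho/\rho')$ and $\eta_n=2/(\alpha(n+1))$. There is a constant $G$ such that, for every $N\ge1$,*
$$
(1-\rho')\sum_{n=1}^N\frac{2n}{N(N+1)}\,\mathbb E R^{\pi_n}(\theta_n)
+\frac\alpha2\,\mathbb E\Vert\theta_{N+1}-\theta^\circ\Vert^2
\le\varepsilon^\circ+\frac{2G}{\alpha(N+1)} .
$$

*Proof.* Fix $\theta\in\Theta$ and $\pi\in\Pi$, and write $R=R^\pi(\theta)$ and $r=\Vert\theta-\theta^\circ\Vert$. Assumption 3, Proposition 3 and Lemma 1(i) give
$$
\langle g_W^\pi(\theta),\theta-\theta^\circ\rangle\ge R-\varepsilon^\circ+\tfrac\mu2r^2-r\sqrt{2VR}
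\ge(1-\rho')R-\varepsilon^\circ+\tfrac\alpha2r^2 . \tag{C.1}
$$
The last step uses $r\sqrt{2VR}\le\rho'R+Vr^2/(2\rho')$ and $V/\rho'=\mu-\alpha$.

We next control the updates within a round. For a fixed response and fixed reveal sets, $\Gamma_k$ is an analytic function of $(\theta^0,\dots,\theta^k)$. There are finitely many responses and sequences of sets. On $\Theta^{k+1}$, all these functions are therefore bounded by some $M$ and are $M'$-Lipschitz for the norm $\max_l\Vert\theta^l\Vert$.

Let $\bar\Gamma_k=\Gamma_k(\theta_n,\dots,\theta_n)$, evaluated with the sets actually selected in round $n$. Since those sets follow $\pi_n$,
$$
\mathbb E\Bigl[\sum_k\bar\Gamma_k\,\Big|\,\theta_n\Bigr]=g_W^{\pi_n}(\theta_n).
$$
Projection is nonexpansive, so $\Vert\theta^k-\theta_n\Vert\le k\eta_nM$ and
$$
\Vert\theta^{k+1}-\theta^\circ\Vert^2\le\Vert\theta^k-\theta^\circ\Vert^2-2\eta_n\langle\Gamma_k,\theta^k-\theta^\circ\rangle+\eta_n^2M^2 .
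$$
Replacing the inner product by $\langle\bar\Gamma_k,\theta_n-\theta^\circ\rangle$ changes it by at most $k\eta_nM(M+M'\operatorname{diam}\Theta)$.

Put $G=K^2M(M+M'\operatorname{diam}\Theta)$ and $s_n=\mathbb E\Vert\theta_n-\theta^\circ\Vert^2$. Summing over $k$, taking expectations and applying (C.1) gives
$$
s_{n+1}\le(1-\alpha\eta_n)s_n-2\eta_n\bigl((1-\rho')\mathbb ER^{\pi_n}(\theta_n)-\varepsilon^\circ\bigr)+G\eta_n^2 .
$$
We finish with the weighting of Lacoste-Julien et al. (2012). Multiplying by $n(n+1)$ gives
$$
n(n+1)s_{n+1}\le(n-1)n\,s_n-\frac{4n}\alpha\bigl((1-\rho')\mathbb ER^{\pi_n}(\theta_n)-\varepsilon^\circ\bigr)+\frac{4G}{\alpha^2}.
$$
Sum over $n\le N$ and multiply by $\alpha/(2N(N+1))$. ∎

The first term in Theorem 3 measures prediction error along the training trajectories. In the well-specified case, the second term controls other trajectories as well.

**Corollary 2 (Decoding with another rule).** *In Theorem 3, suppose $\varepsilon^\circ=0$. Let $\Pi'$ be a finite set of rules, with any numbers of steps, such that $R^\pi(\theta^\circ)=0$ for all $\pi\in\Pi'$. Put $\beta=\max_{\pi\in\Pi',\,\theta\in\Theta}\Vert\nabla^2R^\pi(\theta)\Vert$. For any $\pi'\in\Pi'$, possibly depending on $\theta_{N+1}$,*
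$$
\mathbb E\bigl[\mathrm{KL}(p^\star\Vert p^{\pi'}_{\theta_{N+1}})-\mathrm{TC}^{\pi'}\bigr]\le\frac{2\beta G}{\alpha^2(N+1)} .
$$

*Proof.* Each $R^\pi$ with $\pi\in\Pi'$ is nonnegative on $\mathbb R^d$ and vanishes at $\theta^\circ$, so its gradient vanishes there. Taylor's theorem gives $R^\pi(\theta)\le\frac\beta2\Vert\theta-\theta^\circ\Vert^2$ on $\Theta$, uniformly over $\Pi'$. Apply Proposition 2 and Theorem 3. ∎

**An example with curvature proportional to $J$.** Reveal tokens $x^j\in\{\pm1\}$ from left to right. Set $x^{-1}=0$ and
$$
h_{j+1}=\gamma h_j+\theta x^{j-1},\qquad f_j^j(y)\propto e^{yh_j},\qquad\Theta=[-(1-\gamma),1-\gamma].
$$
Let $p^\star=p_{\theta^\circ}$ with $\theta^\circ\in\Theta$. Then $|h_j|\le1$, and we may take $C_h=1$ and $C_L=2$.

Write $h_j=\theta\phi_j$, so that $\phi_j=x^{j-2}+\gamma\phi_{j-1}$ for $j\ge2$. Conditioning on the tokens before $x^{j-2}$ gives $\mathbb E\phi_j^2\ge\operatorname{sech}^2(1)$. For $J\ge4$ and $\theta\in\Theta$,
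$$
R''(\theta)=\sum_j\mathbb E\bigl[\phi_j^2\operatorname{sech}^2h_j\bigr]\ge(J-2)\operatorname{sech}^4(1)\ge J/12 .
$$
By (A.1), any $W\ge48/(1-\gamma)^4$ gives $\rho<1$ for every multiple $J$ of $W$, and training converges to $p^\star$. At such a fixed window, the bound in (2.1) grows linearly with $J$.

**Proposition 4 (Statistical cost).** *Use the revealed loss and deterministic cuts. Let $p^\star=p_{\theta^\circ}$ for a regular $\theta^\circ$, with Assumption 1 and with Assumption 2 at $(\theta^\circ,\pi_{\theta^\circ})$. Suppose that the Fisher information $\mathcal I$ at $\theta^\circ$ satisfies $\mathcal I\succeq\mu I$, and that $\rho<1$.*

*With probability tending to one, the empirical truncated gradient on $N$ independent responses has a zero $\hat\theta_N$, which can be chosen to converge to $\theta^\circ$ in probability. For any such choice, $2N\,\mathrm{KL}(p^\star\Vert p_{\hat\theta_N})$ converges in law to a variable stochastically dominated by $\chi^2_d/(1-\rho)$. Without truncation, the limit is $\chi_d^2$.*

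*Proof.* Since $p^\star$ has full support, the reveal rule is constant near $\theta^\circ$. The truncated gradient of one response is $\psi_\theta=U_\theta-Z_\theta$, where $U_\theta=-\nabla\log p_\theta(X)$ and $Z_\theta=\sum_j\xi_j(X)$. Under $p_\theta$, the $\xi_j$ are martingale differences. Hence $\mathbb E_{p_\theta}\psi_\theta=0$ near $\theta^\circ$, and at $\theta^\circ$ we have $\mathbb E\langle v,Z\rangle^2\le V\Vert v\Vert^2$.

Differentiating the first identity at $\theta^\circ$ shows that the expected Jacobian of $\psi$ is $P=\mathbb E[\psi U^\top]$. With $C=\mathbb E[\psi\psi^\top]$,
$$
2v^\top Pv-v^\top Cv=v^\top\mathcal Iv-\mathbb E\langle v,Z\rangle^2\ge(1-\rho)\,v^\top\mathcal Iv . \tag{C.2}
$$
Thus $v^\top Pv>0$ for $v\ne0$, and $P$ is invertible. So is $C$, because $v^\top Cv=0$ would force $v^\top Pv=0$.

We now apply van der Vaart (1998, Theorems 5.41 and 5.42). These concern an estimating function that is twice continuously differentiable near $\theta^\circ$ with dominated second derivatives, and that has mean zero, finite covariance $C$ and invertible expected Jacobian $P$ at $\theta^\circ$. They state that consistent roots exist, and that any such roots satisfy $\sqrt N(\hat\theta_N-\theta^\circ)\Rightarrow\zeta\sim\mathcal N(0,\Sigma)$ with $\Sigma=P^{-1}CP^{-\top}$. The smoothness conditions hold here because the sample space is finite and $\psi_\theta$ is analytic.

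Expanding $\Vert C^{-1/2}Pv-C^{1/2}v\Vert^2\ge0$ and using (C.2) gives $\Sigma^{-1}\succeq(1-\rho)\mathcal I$. By Taylor's theorem, $2N\,\mathrm{KL}(p^\star\Vert p_{\hat\theta_N})\Rightarrow\zeta^\top\mathcal I\zeta$. This is a weighted sum of $d$ independent $\chi_1^2$ variables with weights at most $1/(1-\rho)$. Without truncation, $P=C=\mathcal I$ and all weights equal one. ∎

## D Relation to the closest work

**PUMBA: from an additive bound to the exact worst case.** The setting, the likelihood identity and the estimate $\Vert\xi_j\Vert\le a_j$ come from Madeira et al. (2026), up to keeping the geometric sums finite. Theorem 1 implies their bound under their hypotheses. With $C_L$ valid for every label, it replaces that bound by the tight function $\Phi$. Their discussion notes that their theorem covers neither the dense loss, nor the iterates, nor a smaller reveal count at inference. Theorem 1, Theorem 3 and Corollary 2 address these points separately, the last two under stronger assumptions.

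**Geometric bias bounds: from small error to no error floor.** Aicher et al. (2019) control relative bias by comparing an absolute bound with the gradient norm, so their certified window grows as the gradient approaches zero. Schiller and Müller (2026) combine an absolute bound with the PL inequality and obtain an additive gap that decays exponentially in the context length. They allow general losses and a truncated forward pass, which we do not. For cross-entropy with an exact forward pass, the last row of Table 1 makes the exponentially small term a *relative* error.

**Biased SGD: from an assumed oracle to a likelihood model.** Ajalloeian and Stich (2020) assume a squared bias of at most $m\Vert\nabla\mathcal L\Vert^2+\zeta^2$. They derive the error floor $\zeta^2/(2\mu(1-m))$ and show tightness with an abstract oracle. Under the PL inequality, Proposition 3 gives their condition with $m=\rho$ and $\zeta^2=2V\varepsilon$, so the final algebra behind the factor $1/(1-\rho)$ is theirs. Our contribution is to derive such a bound for truncated BPTT at a fixed window, to find its exact nonlinear form, and to show that masked diffusion models attain it.
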